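# A Bundle Method for Piecewise Convex Constrained Optimization and the Exponential Cost of the Number of Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex bundle methods often split their cuts according to the signs of the linearization errors. We study how much such a splitting can achieve. A Lipschitz function has splitting number at most $k$ if its linearizations fall into $k$ classes with no negative error inside a class; equivalently, it is a continuous selection of $k$ convex functions. For such an objective, and a Lipschitz convex constraint with a Slater point and a bounded feasible set, we give a deterministic exact penalty bundle method that is not told the classes. It finds a feasible Goldstein KKT point with radius $\varepsilon$ and tolerance $\delta$ in $2^{O(k)}\,\mathrm{poly}(1/\delta,\log(1/\varepsilon))$ oracle calls. This bound involves the Lipschitz and Slater constants and the size of the feasible set, but not the dimension. The exponential dependence on $k$ is necessary in any bound of this form, even if randomization and polynomial factors in the dimension are allowed. For dimension-free bounds it is necessary already for a minimum of $k$ convex functions, even if the oracle names an active piece.

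## 1. Introduction and Motivation

Bundle methods rest on the fact that every linearization of a convex function is a global lower bound. Convex constraints fit into this framework through exact penalty functions [2]. Without convexity, linearization errors may be negative and a cut may remove the points of interest.

One remedy is local convexification [5]. Another, due to Fuduli, Gaudioso and Giallombardo [3] and developed in [4], splits the bundle by the signs of the errors. Shen, Guo and Xu [1] combine this splitting with an exact penalty for a convex constraint. Their main result is finite termination at a Goldstein stationary point of the penalty function, with radius $\varepsilon$ and tolerance $\delta$. It gives no bound on the number of oracle calls. It also leaves open the question behind the splitting: if the cuts can be sorted into a few convex families, does the efficiency of convex methods return?

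The general complexity theory does not answer this question. Randomized methods need $O(\varepsilon^{-1}\delta^{-3})$ calls for Lipschitz functions [6, 7], and there is a matching lower bound [8]. Deterministic methods have no dimension-free bound [9] and need exponentially many calls in the dimension [10, 11]. Kong and Lewis [12] obtain a deterministic bound $O(\varepsilon^{-1}\delta^{-4})$ for differences of convex functions, using a directional oracle, and Grimmer and Jia [13] extend such bounds to constraints. All these upper bounds are proportional to $1/\varepsilon$, whereas for convex functions $\varepsilon$ need only enter through logarithms [14]. Other nonconvex analyses assume weak convexity [15] or are local [17].

We measure nonconvexity by the least number $k$ of classes needed to eliminate all negative linearization errors, and prove three results.

1. Under the Lipschitz, Slater and boundedness assumptions of Section 4, a deterministic bundle method finds an approximate KKT point in $2^{O(k)}\,\mathrm{poly}(1/\delta,\log(1/\varepsilon))$ calls, in any dimension (Theorem 7). It works with arbitrary Clarke subgradients. We know of no earlier global bound that is polylogarithmic in $1/\varepsilon$ for this class.
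2. Every randomized method needs $2^{\Omega(k)}$ calls on some problems for which the dimension, $1/\delta$ and $\log(1/\varepsilon)$, suitably normalized, are polynomial in $k$ (Theorem 11).
3. In large dimension, $2^{k-1}-1$ calls are needed even for a minimum of $k$ convex functions with an oracle that names an active piece (Theorem 13). So no rule for splitting the bundle can make a dimension-free bound of the above form polynomial in $k$.

Our inner iteration is Wolfe's aggregation [18], in the form used in [6, 12], with the bisection search of [12]. Searching over radii appears in [17], and pigeonhole arguments over unknown smooth pieces appear in [16]. The new ingredient is a descent threshold that rises slowly. It forces selected stationarity certificates to use different *sets* of pieces. The lower bounds use hidden coordinate chains as in [20], hidden cones and shrinking scales as in [19], and an exponentially long path through a cube in the spirit of [21]. The new ingredient there is a way of hiding exponentially many coordinates with linearly many convex functions.

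Section 2 introduces the model and Section 3 the algorithm. Section 4 proves the upper bound, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Derivation of the Model

We study the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad F(x)\le 0, \tag{1}$$
where $f$ is $L$-Lipschitz and $F$ is convex and $L_F$-Lipschitz. An oracle call at $y$ returns $f(y)$, $F(y)$ and arbitrary elements $g_f(y)\in\partial_Cf(y)$ and $g_F(y)\in\partial F(y)$. Here $\partial_C$ is the Clarke subdifferential. We write $B(x,r)$ for the closed Euclidean ball and
$$\partial^G_\varepsilon f(x)=\operatorname{conv}\bigcup_{y\in B(x,\varepsilon)}\partial_Cf(y).$$

A feasible point $x$ is an **$(\varepsilon,\delta)$-KKT point** if
$$\operatorname{dist}\big(0,\ \partial^G_\varepsilon f(x)+\lambda\,\partial^G_\varepsilon F(x)\big)\le\delta \tag{2}$$
for some $\lambda\ge0$, with $\lambda=0$ unless $F$ has a zero in $B(x,\varepsilon)$.

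If $f$ is differentiable at $y$, its linearization error at $x$ is $\alpha(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We say that $f$ has **splitting number** at most $k$ if its points of differentiability, apart from a null set, can be divided into $k$ classes such that $\alpha(x,y)\ge0$ whenever $x$ and $y$ are in the same class.

**Lemma 1.** *The splitting number is at most $k$ if and only if there are convex functions $h_1,\dots,h_k:\mathbb R^n\to\mathbb R$ such that $J(x)=\{j:h_j(x)=f(x)\}$ is nonempty for every $x$. They can be chosen $L$-Lipschitz, and*
$$\partial_Cf(x)\subset\operatorname{conv}\bigcup_{j\in J(x)}\partial h_j(x). \tag{3}$$

*Proof.* For each nonempty class, let $h_j$ be the supremum of the linearizations at its points. Then $h_j$ is convex and $L$-Lipschitz and equals $f$ on the closure of the class. These closures cover $\mathbb R^n$.

Conversely, the gradient of a locally Lipschitz function vanishes almost everywhere on its zero set [23]. So almost every $y$ has an index $j\in J(y)$ with $\nabla f(y)=\nabla h_j(y)$, and we put $y$ in class $j$.

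Finally, $\partial_Cf(x)$ is the convex hull of limits of gradients taken outside any given null set [22, Theorem 2.5.1]. Each $\partial h_j$ has a closed graph, so (3) follows. □

Examples include every max–min expression in $k$ Lipschitz convex functions, and every Lipschitz function that is convex on each of $k$ convex sets covering $\mathbb R^n$. Such functions need not be weakly convex.

For $c>0$ put
$$e=f+cF_+,\qquad H_j=h_j+cF_+,\qquad M=L+cL_F .$$
Let $g(y)=g_f(y)+cg_F(y)$ if $F(y)>0$, and $g(y)=g_f(y)$ otherwise. The functions $e$ and $H_j$ are $M$-Lipschitz, and (3) gives
$$g(y)\in\operatorname{conv}\bigcup_{j\in J(y)}\partial H_j(y). \tag{4}$$

An *aggregate at $(x,r)$* is a convex combination $p$ of vectors $g(y)$ with $y\in B(x,r)$. By (4) and Carathéodory's theorem, $p$ is a convex combination of at most $n+1$ vectors $p_l\in\partial H_{j_l}(y_l)$, where $y_l\in B(x,r)$ and $j_l\in J(y_l)$. Fix one such representation, and call the set of the indices $j_l$ the *signature* of $p$. There are at most
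$$N=\min\{2^k,\ k^{n+1}\}$$
signatures. They are used only in the analysis.

**Lemma 2.** *If an aggregate $p$ at $(x,r)$ and an aggregate at $(x',r)$ have the same signature, then*
$$e(x)-e(x')\le 4Mr+\|p\|\,\|x'-x\|.$$

*Proof.* Each $H_{j_l}$ equals $e$ at $y_l$ and at some point of $B(x',r)$. Hence
$$e(x')+2Mr\ge H_{j_l}(x')\ge e(y_l)+\langle p_l,x'-y_l\rangle\ge e(x)-2Mr+\langle p_l,x'-x\rangle .$$
Average these inequalities with the weights that define $p$. □

## 3. Algorithm

**Algorithm 1: A bundle method with a rising descent threshold.**

- **Step 0 (Initialization).** Take a feasible $x$, numbers $\varepsilon,\delta,c>0$ and an integer $P\ge1$. Set $\nu=\delta/(6P)$, $m=\lfloor 8M/\nu\rfloor+1$ and $\tau=\delta/2$. Set the level $i=0$ and the counters $n_1=n_2=\dots=0$.
- **Step 1 (Bundle reset).** Set $r=2^{i-1}\varepsilon$ and $p=g(x)$.
- **Step 2 (Stationarity test).** If $\|p\|\le\tau+\nu$, go to Step 6.
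- **Step 3 (Descent test).** Set $d=-p/\|p\|$. If $e(x+rd)\le e(x)-\tau r$, replace $x$ by $x+rd$, increase $i$ by one and go to Step 1 (*serious step*).
- **Step 4 (Line search).** Start with the interval $[0,r]$. Accept its midpoint $t$ if $\langle g(x+td),d\rangle\ge-\tau-\nu/2$. Otherwise keep a half on which $t\mapsto e(x+td)$ has the larger increment, and repeat.
- **Step 5 (Aggregation).** Replace $p$ by the shortest vector in the segment $[p,\,g(x+td)]$ and go to Step 2 (*null step*).
- **Step 6 (Proximity and threshold updating).** If $i=0$, stop and return a feasible point among $x$ and the points accepted in Step 4 since the last reset. Otherwise increase $n_i$ by one, and if $m$ divides $n_i$, increase $\tau$ by $2\nu$. Decrease $i$ by one and go to Step 1 (*contraction*).

A contraction that increases $\tau$ is called *marked*.

The inner iteration, Steps 1–5, ends either with descent at slope $\tau$ or with an aggregate of norm at most $\tau+\nu$. Lemma 2 is useful only if later descent is *steeper* than this norm, which a fixed threshold would not guarantee. This is why $\tau$ rises. It rises rarely, because the final aggregate must have norm at most $\delta$.

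The method stores one aggregate and one candidate for the output, and solves no multidimensional quadratic program.

## 4. Convergence Results

The results of this section hold under the following assumptions.

- **(A1)** $f$ is $L$-Lipschitz and has splitting number at most $k$.
- **(A2)** $F$ is convex and $L_F$-Lipschitz, and $F(\tilde x)=-\sigma<0$ for some $\tilde x$.
- **(A3)** The feasible set is contained in $B(\tilde x,D)$.

We first bound the cost of an inner iteration.

**Lemma 3.** *Step 4 rejects at most $k(k+1)+\log_2(1+8M/\nu)$ midpoints.*

*Proof.* Put $\theta=\nu/4$, $\varphi(t)=e(x+td)+\tau t$ and $\varphi_j(t)=H_j(x+td)+\tau t$. The mean slope $\bar s$ of $\varphi$ on the current interval is initially positive and never decreases. It is at most $2M$, since $\tau<\|p\|\le M$.

Each rejected midpoint is an endpoint of a closed discarded half $Q$, and these halves have disjoint interiors. If the mean slope on $Q$ is less than $-\theta$, then $\bar s+\theta$ at least doubles. This happens at most $\log_2(1+8M/\nu)$ times.

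By convexity there are $t_j\in[-\infty,\infty]$ such that all subgradients of $\varphi_j$ are less than $-\theta$ for $t<t_j$ and at least $-\theta$ for $t>t_j$. Call $j$ *low* in the first range and *high* in the second. If $t_{j'}<t_j$, then $\varphi_{j'}-\varphi_j$ is strictly increasing on $(t_{j'},t_j)$ and has at most one zero there. Call these zeros and the points $t_j$ *special*. There are at most $k(k+1)/2$ special points, and each lies in at most two discarded halves.

It remains to show that $Q$ contains a special point if its mean slope is at least $-\theta$. Suppose $Q$ contains no $t_j$, so that each index is low throughout $Q$ or high throughout $Q$. By (4), a low index is active at the rejected midpoint. A high index is active somewhere in $Q$, since otherwise $\varphi'<-\theta$ almost everywhere on $Q$. The subsets of $Q$ on which a low, respectively a high, index is active are therefore nonempty. They are closed and cover $Q$, so they intersect, and a common point is special. □

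**Lemma 4.** *An inner iteration contains at most $1+32M^2/(\delta\nu)$ null steps.*

*Proof.* Before a null step, $w=\|p\|-\tau-\nu/2$ exceeds $\nu/2$. The accepted vector $g$ satisfies $\langle p-g,p\rangle\ge w\|p\|$ and $\|p-g\|\le2M$. Giving $g$ the weight $w\|p\|/(4M^2)\le1$ shows that the new aggregate satisfies
$$\|p^+\|^2\le\|p\|^2\Big(1-\frac{w^2}{4M^2}\Big).$$
Since $\|p\|\ge\delta/2$, we get $w^+\le w-\delta w^2/(16M^2)$. Thus $1/w$ increases by at least $\delta/(16M^2)$ between consecutive null steps, while it stays below $2/\nu$. □

The next lemma is the main step.

**Lemma 5.** *The aggregates at two marked contractions from the same level have different signatures.*

*Proof.* Let the level be $i$ and the radius $r$. Let $x$ and $x'$ be the earlier and the later center, and let $\Lambda$ be the total length of the serious steps between them. After each contraction from level $i$, the method can return to that level only through a serious step of length $r/2$. Hence $\Lambda\ge mr/2>4Mr/\nu$.

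Let $\tau$ be the threshold just before the earlier contraction. Its aggregate has norm at most $\tau+\nu$, and all later thresholds are at least $\tau+2\nu$. If the signatures were equal, Lemma 2 would give
$$(\tau+2\nu)\Lambda\le e(x)-e(x')\le4Mr+(\tau+\nu)\Lambda .$$
This means $\Lambda\le4Mr/\nu$, a contradiction. □

**Lemma 6.** *Let $c=4LD/\sigma$ and $\varepsilon\le\sigma/(2L_F)$. Then $e(x)-\inf e\le2LD$ for every feasible $x$. Moreover, every aggregate of radius $\varepsilon/2$ formed only from infeasible points has norm at least $L$.*

*Proof.* Let $F(y)>0$, and let $y'$ be the zero of $F$ on the segment $[\tilde x,y]$. Convexity and $\|y'-\tilde x\|\le D$ give
$$F(y)\ge\frac\sigma D\|y-y'\|,\qquad \langle g_F(y),y-\tilde x\rangle\ge F(y)+\sigma\ge\frac\sigma D\max\{D,\|y-\tilde x\|\}.$$
The first inequality yields $e(y)\ge f(y')$, which proves the first claim.

Let $p$ be an aggregate at $(x,\varepsilon/2)$ formed from infeasible points $y$, and put $D'=\max\{D,\|x-\tilde x\|\}$. Since $\sigma\le L_FD$, we have $\varepsilon\le D/2$. Therefore
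$$\langle g_F(y),x-\tilde x\rangle\ge\frac{3\sigma D'}{4D}-\frac\sigma4\ge\frac{\sigma D'}{2D}.$$
It follows that $\langle p,x-\tilde x\rangle\ge2LD'-LD'$, so $\|p\|\ge L$. □

**Theorem 7.** *Assume (A1)–(A3), $0<\delta<L$ and $0<\varepsilon\le\sigma/(2L_F)$. Put*
$$c=\frac{4LD}{\sigma},\qquad \ell=\Big\lceil\log_2\frac{16LD}{\delta\varepsilon}\Big\rceil,\qquad P=N\ell ,$$
*where $N=\min\{2^k,k^{n+1}\}$. Then Algorithm 1 returns an $(\varepsilon,\delta)$-KKT point of (1) after*
$$O\!\left(\Big(\frac{N\ell M}{\delta}\Big)^{3}\Big(k^2+\log\frac{\ell M}{\delta}\Big)\right) \tag{5}$$
*oracle calls, where $M=L(1+4L_FD/\sigma)$ and the implied constant is absolute.*

*Proof.* By Lemma 6, a serious step of length $r$ requires $\delta r/2\le2LD$. So the level never exceeds $\ell$. By Lemma 5 there are at most $N\ell=P$ marked contractions. Consequently
$$\tau+\nu\le\delta/2+(2P+1)\nu\le\delta$$
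throughout the run.

There are fewer than $\ell m(N+1)\le2mP$ contractions in all. The number of serious steps exceeds the number of contractions by the current level. The method therefore stops after $O(mP)=O(P^2M/\delta)$ inner iterations. By Lemma 4 each has $O(PM^2/\delta^2)$ null steps, and Lemma 3 gives (5).

The final aggregate has radius $\varepsilon/2$ and norm at most $\delta<L$. By Lemma 6, one of the points used to form it is feasible, so the output $x^*$ exists. All these points lie in $B(x^*,\varepsilon)$. Thus (2) holds at $x^*$, with $\lambda$ equal to $c$ times the total weight of the infeasible points. If $\lambda>0$, the ball contains a feasible and an infeasible point, and hence a zero of $F$. □

In particular, (5) is at most $8^k$ times a polynomial in $k$, $M/\delta$ and $\ell$. In fixed dimension it is polynomial in all three.

## 5. Worst-Case Examples

In this section $F(x)=\|x\|-R$ is known to the algorithm. Thus $\sigma=D=R$ and $M=5L$ in Theorem 7. A call may return the whole germ of $f$ at the query point, which includes the value and the Clarke subdifferential. Queries may be made anywhere in $\mathbb R^n$.

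### 5.1. A Binary Counter

Fix an integer $q\ge1$ and put
$$T=2^q-1,\quad \gamma=\frac1{4q},\quad\kappa=\frac\gamma4,\quad\beta=\frac1{14q},\quad\varepsilon_0=10^{-5}q^{-3/2},\quad A_l=8(256q)^{l-1}.$$
Note that $\kappa A_{l+1}=16A_l$. Let $K=\prod_{l=1}^q[0,A_l]$, and let $\rho(z)$ be the $\ell_1$-distance from $z\in\mathbb R^q$ to $K$.

For $0\le s\le T$, let $[s]_l$ be the $l$th binary digit of $s$, counted from the lowest. Let $\zeta^s$ be the vertex of $K$ with coordinates $[s]_lA_l$. Put $\Delta_{s,l}(z)=z_l$ if $[s]_l=0$, and $\Delta_{s,l}(z)=A_l-z_l$ otherwise.

The *color* $j(s)$ of an index $s\ge1$ is the position of its lowest nonzero digit. The numbers $s$ and $s-1$ have the same digits above this position. For $1\le s\le T$ define the affine functions
$$v_s(z)=z_{j(s)}-\kappa\sum_{l>j(s)}\Delta_{s,l}(z),\qquad U_s(z)=1-\sum_{l=1}^q\Delta_{s-1,l}(z).$$
Both are $1$-Lipschitz in the $\ell_1$-norm. For all $z$,
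$$v_s(z)+v_{s'}(z)\le2\rho(z)-14A_j\qquad\text{if } s\ne s' \text{ both have color } j, \tag{6}$$
$$\|z-\zeta^{s-1}\|_1\le1-U_s(z)+2\rho(z). \tag{7}$$
For (6), the indices differ in a digit $l>j$, so on $K$ the sum is at most $2A_j-\kappa A_l$. For (7), the negative parts of the $\Delta_{s-1,l}(z)$ sum to at most $\rho(z)$.

Let $0<\eta\le\varepsilon_0$. Let $\xi_1,\dots,\xi_q$ be convex $\kappa$-Lipschitz functions of $z$ with $|\xi_j|\le\varepsilon_0$ on a set $Z\supset K$. Put
$$V_s=v_s+\xi_{j(s)},\qquad \psi(t)=-2\eta+2(-t-\eta)_+ .$$
The function $\psi$ is convex and nonincreasing, and constant on $[-\eta,\infty)$. Also, $\psi(t)<-t$ exactly when $-4\eta<t<2\eta$.

We introduce *keys* $w\in\mathbb R^T$, write $u=(z,w)$, and consider the following convex *terms*:

- $E=2\rho(z)+2\max_s(-w_s-\eta)_+$;
- the *caps* $U_s(z)-w_s$;
- the *open gates* $V_s(z)-w_s$;
- the *closed gates* $V_s(z)+\psi(w_s)$.

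For $0\le j\le q$, let $\mu_j$ be the maximum of $E$, all caps, the closed gates of color $j$ and the open gates of all other colors. No index has color $0$. Put $\mu=\min_j\mu_j$. Let $\hat\mu$ be the maximum of $E$, all caps and, for each $s$, the smaller of its two gates. Then $0\le\hat\mu\le\mu$.

With $C=K\times[-\eta,\infty)^T$, define $\Phi_j$, $\Phi$ and $\hat\Phi$ by adding
$$-\gamma\sum_l z_l+16\sqrt q\,\operatorname{dist}(u,C)$$
to $\mu_j$, $\mu$ and $\hat\mu$, respectively. Each term is $4\sqrt q$-Lipschitz, with or without the linear part. So $\Phi_j$, $\Phi$ and $\hat\Phi$ are $20\sqrt q$-Lipschitz. They equal $1$ at the origin, and each $\Phi_j$ is convex.

The idea is that leaving the vertex $\zeta^{s-1}$ requires key $s$. The closed gate hides this key. Only the cap reveals it, and only after key $s-1$ has been used.

**Lemma 8.** *If $z\in Z$ and $|w_s|<\eta$ for all $s\ge t$, then replacing $w_{t+1},\dots,w_T$ by zero does not change $\hat\Phi(z,w)$.*

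*Proof.* Only the caps with $s>t$ can change. If such a cap is at least $E$, then (7) gives $\|z-\zeta^{s-1}\|_1\le2$, so the cap is less than $4$. Since $v_{s-1}(\zeta^{s-1})\ge8$ and $|w_{s-1}|<\eta$, both gates of index $s-1$ then exceed $5$. So these caps do not attain the maximum, either before or after the replacement. □

**Lemma 9.** *Let $\Psi$ be $\Phi$ or $\hat\Phi$, and let $u=(z,w)$ satisfy $w_T\le1$. There is a unit vector $d$ with $\langle u,d\rangle\le8A_q$ and*
$$\Psi'(u';d)\le-\beta\qquad\text{for all }u'\in B(u,2\varepsilon_0).$$
*If $\operatorname{dist}(u,C)\ge8\varepsilon_0$, then $d$ points to the projection of $u$ onto $C$. Otherwise there is one "live" index of each color such that the caps and gates of all other indices can be omitted on this ball. In that case $d$ changes at most two keys. It increases them, and they are live and satisfy $w_s\le\frac32A_{j(s)}$.*

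*Proof.* Let $\bar u=(\bar z,\bar w)$ be the projection of $u$ onto $C$. If $\|\bar u-u\|\ge8\varepsilon_0$, let $d$ point from $u$ to $\bar u$. By convexity, the derivative of $\operatorname{dist}(\cdot,C)$ at $u'$ along $\bar u-u$ is at most $-\|\bar u-u\|+4\varepsilon_0$. Hence $\Psi'(u';d)\le4\sqrt q-8\sqrt q$. Also $\langle u,d\rangle\le0$, because $0\in C$.

Otherwise we work on $\mathcal B=B(\bar u,10\varepsilon_0)$. On this ball every term differs from its value at $\bar u$ by at most $\gamma/100$. Let $\mu^*$ be $\mu$ or $\hat\mu$, according to $\Psi$. At any point, its directional derivative is that of some term equal to $\mu^*$ there.

Let $\zeta^t$ be a vertex nearest to $\bar z$. Call $s$ *live* if its digits above $j(s)$ agree with those of $t$. There is one live index of each color, and $t+1$ is live if $t<T$. The following terms are at most $-2$ at $\bar u$:

- both gates of each index that is not live;
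- all caps with $s\ne t+1$;
- the cap and the open gate of each index with $\bar w_s>\frac32A_{j(s)}$.

They lie below $E$ on $\mathcal B$, and we omit them. An instruction below to increase key $s$ is to be ignored if $s>T$ or $\bar w_s>\frac32A_{j(s)}$.

*Case 1: $\mu^*(\bar u)\ge\gamma/4$.* Decrease at rate $1$ each $z_l$ with $\bar z_l\ge\gamma/8$, and increase key $t+1$ at rate $q+1$. Since $E(\bar u)=0$, the term $E$ is nowhere equal to $\mu^*$ on $\mathcal B$. A gate of color $j$ is at most $\bar z_j+2\varepsilon_0$ at $\bar u$. If it equals $\mu^*$ somewhere on $\mathcal B$, then $\bar z_j\ge\gamma/8$, so its derivative is at most $-1+2\kappa q=-7/8$. The remaining cap has derivative at most $-1$. The linear part contributes at most $1/4$, and the distance to $C$ does not increase. After normalization, the derivative of $\Psi$ is at most $-\beta$.

*Case 2: $\mu^*(\bar u)<\gamma/4$.* We first find a color $j$ with $\bar z_j\le A_j-\gamma$ such that the closed gate of its live index $s$ can be disregarded on $\mathcal B$. Put $\Gamma=\max_l\Delta_{t,l}(\bar z)$.

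- If $\Gamma\ge\gamma$, let $j$ attain this maximum. Then $\Gamma\le\bar z_j\le A_j-\Gamma$ and $v_s(\bar z)\ge(1-\kappa q)\Gamma\ge15\gamma/16$. So the closed gate of $s$ exceeds $\mu^*$ throughout $\mathcal B$.
- If $\Gamma<\gamma$, then $\|\bar z-\zeta^t\|_1\le1/4$. We have $t<T$, since otherwise both gates of index $T$ would exceed $6$. Take $s=t+1$ and $j=j(s)$, so that $\bar z_j<\gamma$. The cap of $s$ is less than $\gamma/4$, which forces $\bar w_s>1/2$. On $\mathcal B$ the closed gate of $s$ therefore exceeds the open one. It does not enter $\hat\mu$. It can also be dropped from $\mu$, because $\mu_j\ge\mu_0$ on $\mathcal B$.

Now increase $z_j$, and each key with index in $\{s,t+1\}$, at rate $1$. The term $E$, the remaining cap and the distance to $C$ do not increase. The open gate of $s$ has derivative at most $\kappa$, and gates of other colors have derivative at most $2\kappa$. The derivative of $\Psi$ is thus at most $-\gamma+2\kappa=-1/(8q)$, along a vector of norm at most $\sqrt3$. This gives the bound $-\beta$.

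In both cases only positive coordinates of $u$ decrease, and at most three coordinates increase, each at most $\frac32A_q$. Hence $\langle u,d\rangle\le8A_q$. □

The next lemma incorporates the constraint.

**Lemma 10.** *Let $f_0$ be $L_0$-Lipschitz and directionally differentiable, with $f_0(0)=1$. Let $0<b\le L_0$ and $0<\varepsilon\le1$, and put*
$$R=288L_0A_q/b,\qquad F(x)=\|x\|-R,\qquad f=\max\{f_0,\,2L_0F\}.$$
*If a unit vector $d$ satisfies $\langle x,d\rangle\le8A_q$ and $f_0'(\cdot\,;d)\le-b$ on $B(x,2\varepsilon)$, then $x$ is not an $(\varepsilon,b/5)$-KKT point of (1).*

*Proof.* If $\|x\|<R/3$, then $f=f_0$ on $B(x,2\varepsilon)$ and $\lambda=0$ in (2). Every $g\in\partial^G_\varepsilon f(x)$ satisfies $\langle g,d\rangle\le-b$.

Otherwise put $\theta=b/(2L_0)$ and $d'=d-\theta x/\|x\|$. Then $\|d'\|\le3/2$ and $\theta\|x\|\ge48A_q$. For $x'\in B(x,2\varepsilon)$,
$$\langle x',d'\rangle\le8A_q+3-\theta\|x\|\le-\theta\|x'\|/2 .$$
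So both $f_0$ and $2L_0F$ have derivative at most $-b/2$ along $d'$ on this ball. Every element of the set in (2) then has norm at least $b/3$. □

### 5.2. Examples in Polynomial Dimension

**Theorem 11.** *For every $k\ge5$ there are $n=O(k^2)$ and $L,R,\varepsilon,\delta>0$, with $L/\delta=O(k^{3/2})$ and $\log(R/\varepsilon)=O(k\log k)$, such that the following holds. For every randomized algorithm making fewer than $2^{\lfloor(k-2)/3\rfloor}-1$ calls, there is an $L$-Lipschitz $f$ on $\mathbb R^n$ with splitting number at most $k$ on which it returns an $(\varepsilon,\delta)$-KKT point with probability at most $1/10$.*

*Proof.* Take $q=\lfloor(k-2)/3\rfloor$, $\xi_j=0$, $Z=\mathbb R^q$, $\eta=\varepsilon_0$ and $n_0=12q+24$. Write $x=(z,y_1,\dots,y_q)$ with $y_j\in\mathbb R^{n_0}$. For unit vectors $a_1,\dots,a_T\in\mathbb R^{n_0}$ and $j=j(s)$, put
$$\phi_s(x)=\min\{2\langle a_s,y_j\rangle,\,4A_j\}-\|y_j\|,\qquad w_s(x)=\max\{\phi_s(x),-\eta/2\},$$
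$$f_0(x)=\hat\Phi(z,w(x))+\frac\beta{60}\sum_j\|y_j\|.$$
Each $\phi_s$ is concave and $3$-Lipschitz. All keys exceed $-\eta$, so $E$ and the distance to $C$ depend only on $z$. Every other term involves a single key. Hence $f_0$ is $L_0$-Lipschitz with $L_0=30\sqrt q$. Define $f$ and $R$ by Lemma 10 with $b=\beta/120$. Put $L=2L_0$, $\delta=b/5$ and $\varepsilon=2^{-q}\varepsilon_0/100$.

*The splitting number.* We claim that at each point $\hat\mu$ equals one of the following $3q+2$ convex functions of $x$:
$$E,\quad \max_sU_s+\frac\eta2,\quad \max_{j(s)=j}v_s-2\eta,\quad \max_{j(s)=j}(v_s-\phi_s),\quad\max_{j(s)=j}(U_s-\phi_s)\qquad(1\le j\le q).$$
An active term other than $E$ is an entry, with some index $s$ of color $j$, of one of these maxima. It is at least $E\ge0$, so it suffices to show that the other entries of that maximum are negative.

- If the term is a gate, then $v_s\ge2\rho$, and (6) gives $v_{s'}\le-14A_j$ for the other indices of color $j$.
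- If it is a cap, then (7) gives $\|z-\zeta^{s-1}\|_1\le2$. Hence $U_{s'}\le-5$ for all $s'\ne s$, and $U_{s'}\le3-A_{j+1}$ if $s'$ also has color $j$.
- If the entry involves $\phi_s$, then in addition $\phi_s\ge-\eta/2$. So $\|y_j\|\le4A_j+1$, and $-\phi_{s'}\le12A_j+3$ for all $s'$ of color $j$.

This proves the claim. Adding a convex function, or taking the maximum with one, does not increase the number of pieces. By Lemma 1 the splitting number of $f$ is at most $3q+2\le k$.

*No point with $w_T(x)\le1$ is a KKT point.* We verify the hypothesis of Lemma 10. The map $x'\mapsto(z',w(x'))$ sends $B(x,2\varepsilon)$ into $B(u,2\varepsilon_0)$, where $u=(z,w(x))$. If $\operatorname{dist}(u,C)\ge8\varepsilon_0$, the direction of Lemma 9 moves only $z$ and can be used as it stands. Otherwise $\hat\Phi$ depends locally only on $z$ and the live keys, and it is nonincreasing in the keys.

Suppose a live index $s$ of color $j$ has $\phi_s(x)\le-\eta/4$. Then $\|y_j\|\ge\eta/12$. Move $y_j$ toward $0$ at unit speed. Since $\phi_s$ is concave and vanishes at $y_j=0$, its derivative along $-y_j$ is at least $\eta/4-12\varepsilon>0$ on $B(x,2\varepsilon)$. Meanwhile $\|y_j\|$ decreases at rate at least $1/2$. So $f_0$ has derivative at most $-b$.

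In the remaining case $w_s=\phi_s$ on $B(x,2\varepsilon)$ for all live $s$. Take $d$ from Lemma 9. If $d$ increases key $s$, of color $j$, then $\phi_s(x)\le\frac32A_j$. The point $2A_ja_s$, where $\phi_s=2A_j$, is within $7A_j$ of $y_j$. By concavity, moving $y_j$ toward this point at unit speed increases $\phi_s$ at rate at least $1/20$ throughout $B(x,2\varepsilon)$. We therefore move $y_j$ at $20$ times the rate prescribed for key $s$, and move $z$ as $d$ prescribes. The resulting vector has norm at most $20$, and $f_0$ has derivative at most $-\beta/2$ along it. It moves at most two blocks $y_j$, each of norm at most $4A_q+1$. After normalization it satisfies the hypothesis of Lemma 10.

*The number of calls.* Choose the $a_s$ independently and uniformly on the unit sphere. Pad the run to $T-1$ calls, and regard the output as query number $T$. Consider a simulated run in which query $t$ is answered with $w_{t+1},\dots,w_T$ replaced by zero. In this run, query $t$ is independent of $a_t,\dots,a_T$.

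For fixed $y\ne0$, the probability that $\langle a_s,y\rangle>\|y\|/2$ is at most $e^{-n_0/8}$ [24, Lemma 2.2]. So, with probability at least $1-T^2e^{-n_0/8}\ge9/10$, we have $\phi_s\le0$ at query $t$ for all $s\ge t$. On this event $|w_s|<\eta$ near query $t$ for all $s\ge t$. By Lemma 8 the simulated answers are then the true ones, and the output has $w_T\le0$. It is not a KKT point. Averaging yields one choice of the $a_s$ on which the algorithm fails with probability at least $9/10$. □

### 5.3. Minima of Convex Functions

The function $\hat\mu$ closes many gates at once, whereas each convex piece $\mu_j$ closes gates of one color only. Away from ties between colors, this makes no difference.

**Lemma 12.** *Let $z\in Z$ satisfy $|V_s(z)-V_{s'}(z)|>6\eta$ whenever $j(s)\ne j(s')$. Call $s$ small if $-4\eta<w_s<2\eta$. If some small index has $V_s\ge E-1$, let $j$ be the color of a small index with the largest $V_s$. Otherwise let $j=0$. Then $\mu_j=\mu=\hat\mu$ at $(z,w)$.*

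*Proof.* It suffices to show that every gate in $\mu_j$ is at most $\hat\mu$. The open gates of indices that are not small occur in $\hat\mu$. If $j=0$, the other open gates are below $E$, and we are done.

Otherwise let $s$ be the chosen small index. Its closed gate occurs in $\hat\mu$. For another index $s'$ of color $j$, (6) and $v_s\ge2\rho-2$ give $V_{s'}<0$. Since $\psi(w_{s'})\le E$, the closed gate of $s'$ is below $E$. For a small index $s'$ of another color, $V_{s'}<V_s-6\eta$. Its open gate is less than $V_s-2\eta$, and hence less than the closed gate of $s$. □

**Theorem 13.** *For every $k\ge2$ there are $L,R,\varepsilon,\delta>0$, with $L/\delta=O(k^{3/2})$ and $\log(R/\varepsilon)=O(k\log k)$, such that the following holds. Consider algorithms making fewer than $2^{k-1}-1$ calls, on functions $f$ that are minima of $k$ convex $L$-Lipschitz functions on $\mathbb R^n$.*

*(i) If $n\ge2^k+k$, every deterministic algorithm fails to return an $(\varepsilon,\delta)$-KKT point for some $f$.*

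*(ii) If $n$ is sufficiently large in terms of $k$, every randomized algorithm fails with probability at least $9/10$ for some $f$.*

*Both statements remain true if each call also returns the index of an active piece, chosen by the oracle.*

*Proof.* Take $q=k-1$. Let $z$ consist of the first $q$ coordinates of $x$. Put $w_s=\langle a_s,x\rangle$, where $a_1,\dots,a_T$ are orthonormal and orthogonal to the first $q$ axes. Apply Lemma 10 to $f_0(x)=\Phi(z,w)$ with $L_0=20\sqrt q$ and $b=\beta$. Put $L=2L_0$, $\delta=\beta/5$ and $\varepsilon=\varepsilon_0$. Then
$$f=\min_{0\le j\le q}\max\{\Phi_j,\,2L_0F\}$$
is a minimum of $k$ convex $L$-Lipschitz functions. By Lemmas 9 and 10, no point with $w_T\le1$ is an $(\varepsilon,\delta)$-KKT point.

Near a point with $\|x\|\ge3R$, every piece equals $2L_0F$. Such a query reveals nothing, and such an output is infeasible. Call all other queries *inner*, and take $Z=B(0,4R)$.

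*Choice of the $\xi_j$.* We use these functions to prevent the algorithm from locating a tie. Let $\Theta$ be a smooth function supported in $[-1,1]^q$ and equal to $1$ on $[-\frac12,\frac12]^q$. For scales $\theta_1,\dots,\theta_T\in(0,1]$, put
$$\xi_j(z)=c_1\Big(c_0\sqrt{1+\|z\|^2}+\sum_{t=1}^T\theta_t^2\sum_{a}\omega_{j,t,a}\,\Theta(z/\theta_t-a)\Big).$$
Here $a$ ranges over the points of $\mathbb Z^q$ with $\|\theta_ta\|\le3R+\sqrt q$. The coefficients $\omega_{j,t,a}$ are independent and uniform on $[0,1]$.

The double sum is supported in a fixed ball. It and its first two derivatives are bounded in terms of $q$ alone, whatever the scales. We can therefore choose $c_0$ so large that every $\xi_j$ is convex. We then choose $c_1\le1$ so small that $\xi_j$ is $\kappa$-Lipschitz and $|\xi_j|\le\varepsilon_0$ on $Z$. Finally set
$$\eta_0=\varepsilon_0,\qquad\theta_t=\frac{\eta_{t-1}}{16},\qquad\eta_t=\frac{c_1\theta_t^2}{20T^3},\qquad\eta=\frac{\eta_T}{7}.$$

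*The simulated run.* Again regard the output as query number $T$. Answer an inner query $x^t$ with the germ of $\max\{\hat\Phi,2L_0F\}$ and the index $j$ of Lemma 12, both computed with $w_{t+1},\dots,w_T$ replaced by zero. Consider the following conditions on all inner queries:

- **(a)** $|V_s-V_{s'}|\ge\eta_t$ at $x^t$ whenever $j(s)\ne j(s')$;
- **(b)** $|\langle a_s,x^t\rangle|<\eta$ whenever $s\ge t$.

Suppose both hold. By Lemmas 8 and 12 the simulated germs are those of $f$. The truncation changes neither $E$ nor the set of small indices, so the named pieces are active. The simulated run is then a true run, and its output is not a KKT point.

*Condition (a).* An answer depends only on those coefficients $\omega$ whose closed supporting cubes contain the $z$-part of the query. Expose these coefficients as the run proceeds; the others remain independent and uniform. Suppose (a) holds before time $t$, and let $x^t$ be inner.

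If the $z$-part of $x^t$ is within $\ell_\infty$-distance $2\theta_t$ of that of an earlier inner query, then each difference in (a) is at least $\eta_{t-1}-8\theta_t\ge\eta_t$. Otherwise each $\xi_j$ has an unexposed coefficient that enters its value at $x^t$ with the factor $c_1\theta_t^2$. A given pair $s,s'$ then violates (a) with conditional probability at most $2\eta_t/(c_1\theta_t^2)$. Summing over pairs and times, (a) fails with probability at most $1/20$.

*Condition (b).* For (i), choose $a_t$ by a fixed rule once $x^t$ is known. Take it orthogonal to the first $q$ axes, to $a_1,\dots,a_{t-1}$ and to $x^1,\dots,x^t$. This is possible because $n\ge q+2T$. Then (b) always holds, and some realization of $\omega$ satisfies (a).

For (ii), choose the frame $(a_s)$ uniformly and independently of $\omega$. In the simulated run, $x^t$ is determined by $\omega$, the algorithm's random seed and $a_1,\dots,a_{t-1}$. Given these, each $a_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-q-T$. By Chebyshev's inequality, (b) fails with probability at most
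$$\frac{9R^2T^2}{\eta^2(n-q-T)},$$
which is at most $1/20$ for large $n$. Averaging yields a fixed instance on which the algorithm fails with probability at least $9/10$. □

## 6. Conclusion

If the linearizations of a Lipschitz objective split into $k$ convex families, then under the Slater and boundedness assumptions a deterministic bundle method depends only polylogarithmically on the proximity radius, as in the convex case. Among complexity bounds of the form $C(k)\,\mathrm{poly}(n,M/\delta,\ell)$, the best possible factor is $C(k)=2^{\Theta(k)}$, and it is attained with no dependence on $n$. For minima of $k$ convex functions, the best dimension-free factor lies between $2^k$ and $8^k$, up to polynomials in $k$.

We have not determined the exact base, and we do not claim that the cubic powers in (5) are optimal. The lower bounds use tolerances $\delta/L$ of order $k^{-3/2}$, so they do not settle the case of a fixed tolerance. Theorem 13 requires at least exponential dimension and says nothing about bounds for minima that are polynomial in $n$.
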